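# The Exact Failure Exponent of Safeguarded Adaptive LQR with Gaussian Noise and a Compact Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch to a stabilizing fallback gain keeps a learning controller from blowing up. The controller can still fail, by running at an average cost that exceeds the optimum by a fixed amount $\xi$. We determine how unlikely this can be made. The setting is linear-quadratic regulation with Gaussian noise, a known compact class of plants stabilized by one gain, and controllers that are given neither a horizon nor a confidence level. Each plant has a critical excess cost, set by the wrong models that closed-loop data confirm. Below it, every controller with mean regret of order $s(T)=T^a\log^bT$, $1/2\le a<1$, fails with probability at least $\exp(-O(s(T)))$. When $s(T)\ge\sqrt T\log^3T$, we find the exact constant in this exponent for any prescribed continuous, positive definite probing profile. For single-input plants, prescribing the profile amounts to prescribing the mean regret. One switching controller attains the constant for every plant in the class and all but countably many $\xi$. Above the critical level, the same controller fails with probability $\exp(-\Theta(T))$.

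## I. INTRODUCTION

Most regret bounds for adaptive Linear-Quadratic Regulation (LQR) hold outside an event of probability $\delta$. Lu and Mo [1] point to one cause: a gain learned from noisy data may be destabilizing. Their remedy is to apply a known stabilizing gain for a dwell time whenever the state crosses a threshold. This bounds the expected cost, and it leads to $\tilde O(\sqrt T)$ regret almost surely [3].

These results do not say how likely a bad run of length $T$ is, or how small that probability can be. A fixed stabilizing gain exceeds its own mean cost by a constant with probability $e^{-\Theta(T)}$. One might hope that a safeguarded learner can be as reliable.

In general it cannot, and the obstacle is not instability. Unlucky noise can imitate a wrong model whose optimal gain gives the same closed-loop matrix on the true plant as on the model. We call such a model a *trap*. In a trap the state stays small and the data agree with the model. Only inputs that deviate from the model's optimal feedback reveal the error, and a bound on the mean regret limits these deviations.

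We work with Gaussian noise and a known compact class of plants with a common fallback gain. The deviations are limited by a *probing profile*: their expected Gram matrix is asymptotically at most $s(T)N_\theta$ on each plant $\theta$, where $s(T)\sim T^a\log^bT$ and $1/2\le a<1$. The main results are as follows.

1. For every controller with this profile, the probability of an excess average cost $\xi$ is at least $\exp(-(I^+(\xi)+o(1))s(T))$. The exponent is an explicit infimum over traps. It is finite exactly when $\xi$ is below a critical level $\bar\xi$ (Theorem 4).
2. If $a>1/2$ or $b\ge3$, one controller with the prescribed profile attains this exponent, for every plant and all but countably many $\xi<\bar\xi$. For $\xi>\bar\xi$ its failure probability is $e^{-\Theta(T)}$, which is the best possible order (Theorem 9).
3. Under the same condition, for interior plants with $A\ne0$, the controller also has the optimal exponent at regret levels well above $s(T)\log T$ and well below $T$. This exponent has a closed form (Theorem 10).

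If only the mean regret is prescribed, the exponents are exact for one input and within a factor $m$ for $m$ inputs (Corollary 11). A trap can cost more than the fallback. On such plants, every learner covered by the lower bound is far more likely to have a bad run than the fallback alone (Example 12).

### Related Works

*Switching safeguards.* The threshold and dwell-time switch, and its logarithmic schedule, are from [1]; see also [2]. Those papers bound expected costs. We use their switch unchanged and bound its cost at all confidence levels down to $e^{-T}$.

*Adaptive LQR.* Regret $\tilde O(\sqrt T)$ is known with high probability [4], [5], in expectation [6], in probability [7] and almost surely [3]. Recent work identifies the structured classes that admit logarithmic regret [8]. Two results are closest on the dependence on $\delta$. Simchowitz and Foster [5] obtain a leading term $\sqrt{T\log(1/\delta)}$ with an algorithm that takes $\delta$ as an input. Jedra and Proutiere [6] need no such input, and their tail bound has a leading term $\tilde O(\sqrt T)\log(1/\delta)$ plus a polynomial in $\log(1/\delta)$. We know of no earlier determination of the optimal upper tail of the regret in this setting. We take determinant doubling and the self-normalized and potential arguments from [4], [9]. The first-order formula for the optimal gain in Lemma 6 appears in [5].

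*Closed-loop identification.* Self-confirming models go back to Borkar and Varaiya [10], and Polderman [11] studied them for LQ control. There they obstruct convergence. Here they determine the large deviations of controllers that do converge.

*Regret tails in bandits.* The conflict between small mean regret and light tails is known for bandits [12], [13], [14]. Like those results, our lower bound uses the change of measure of Lai and Robbins [15]. Reacting to atypical data with extra exploration resembles the recovery phase of [16].

### Outline

Section II gives the problem, the exponent and the controller. Section III proves the results, with three lemmas deferred to the appendices. Section IV works out two examples, and Section V concludes.

### Notations

$\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\|x\|_P^2=x^TPx$ for vectors and $\|X\|_V^2=\operatorname{tr}(XVX^T)$ for matrices. The positive constants $c,C$ may change from line to line. They depend only on the data $\Theta,K_0,Q,R,W,N,a,b$ introduced below, and on any subscripts.

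## II. PROBLEM FORMULATION AND PROPOSED SWITCHING STRATEGY

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k=\theta z_k+w_k,\qquad x_0=0,$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k=(x_k,u_k)$ and $\theta=[A\ B]$. The $w_k$ are i.i.d. $\mathcal N(0,W)$ with $W\succ0$. The stage cost is $c_k=\|x_k\|_Q^2+\|u_k\|_R^2$ with $Q,R\succ0$.

The operator knows a compact set $\Theta\ni\theta$ and a fallback gain $K_0$ that stabilizes every plant in $\Theta$. A *controller* chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and an independent random seed. These variables generate $\mathcal F_k$.

For $\vartheta=[A_\vartheta\ B_\vartheta]\in\Theta$, let $P_\vartheta$ be the stabilizing Riccati solution and $K_\vartheta$ the optimal gain. Put
$$H_\vartheta=R+B_\vartheta^TP_\vartheta B_\vartheta,\qquad F_\vartheta=A_\vartheta+B_\vartheta K_\vartheta,\qquad J_\vartheta=\operatorname{tr}(WP_\vartheta),$$
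and let $\Sigma_\vartheta$ solve $\Sigma_\vartheta=F_\vartheta\Sigma_\vartheta F_\vartheta^T+W$. We drop the subscript for the true plant.

These quantities are smooth on the open set of stabilizable pairs, hence bounded and Lipschitz on $\Theta$. Compactness also gives $\rho<1$ such that
$$\|F_\vartheta^j\|\le C\rho^j,\qquad\|(A_\vartheta+B_\vartheta K_0)^j\|\le C\rho^j\qquad(\vartheta\in\Theta,\ j\ge0).\tag{1}$$

The regret is $\mathcal R(T)=\sum_{k<T}c_k-TJ$, and *failure at level $\xi$* is the event $\{\mathcal R(T)\ge\xi T\}$. Completing the square in the Riccati equation of any $\vartheta\in\Theta$ gives
$$\begin{aligned}c_k={}&J_\vartheta+\|x_k\|_{P_\vartheta}^2-\|x_{k+1}\|_{P_\vartheta}^2+\|u_k-K_\vartheta x_k\|_{H_\vartheta}^2\\&+\|\theta z_k\|_{P_\vartheta}^2-\|\vartheta z_k\|_{P_\vartheta}^2+\mu_k(\vartheta),\end{aligned}\tag{2}$$
where $\mu_k(\vartheta)=2w_k^TP_\vartheta\theta z_k+w_k^TP_\vartheta w_k-J_\vartheta$ has conditional mean zero.

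**Probing profiles.** Fix
$$s(k)=k^a\log^b(k+2),\qquad 1/2\le a<1,\quad b\ge0,$$
and a continuous map $\vartheta\mapsto N_\vartheta\succ0$ from $\Theta$ to $m\times m$ matrices. A controller *has profile $N$* if, uniformly in $\vartheta\in\Theta$,
$$\mathbb E_\vartheta\sum_{k<T}(u_k-K_\vartheta x_k)(u_k-K_\vartheta x_k)^T\preceq(1+o(1))\,s(T)N_\vartheta.\tag{3}$$
By (2), its mean regret is then at most $(1+o(1))s(T)\operatorname{tr}(HN_\theta)$. Conversely, a bound on the mean regret implies a profile (Corollary 11). The upper bounds will require
$$a>1/2\quad\text{or}\quad b\ge3.\tag{S}$$

**Traps and the exponent.** Fix the true plant $\theta$ and define
$$G(\vartheta)=(A+BK_\vartheta)-F_\vartheta,\qquad\mathcal T=\{\vartheta\in\Theta:G(\vartheta)=0\}.$$
The set $\mathcal T$ of traps is compact and contains $\theta$. Put
$$\Delta(\vartheta)=J_\vartheta-J,\qquad D_\vartheta(X)=\tfrac12\operatorname{tr}(W^{-1}XN_\vartheta X^T),\qquad D(\vartheta)=D_\vartheta(B_\vartheta-B).$$
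For a trap, $\Delta(\vartheta)\ge0$ is the excess cost of the gain $K_\vartheta$ on the true plant. The *critical level* and the *failure exponent* are
$$\bar\xi=\max_{\vartheta\in\mathcal T}\Delta(\vartheta),\qquad I(\xi)=\inf_{\vartheta\in\mathcal T,\ \Delta(\vartheta)\ge\xi}\Big(\frac{\xi}{\Delta(\vartheta)}\Big)^aD(\vartheta)\quad(\xi>0).\tag{4}$$

A trap with $B_\vartheta=B$ equals $\theta$, so $0<I(\xi)<\infty$ for $0<\xi\le\bar\xi$. Let $I^+(\xi)$ be the same infimum taken over $\Delta(\vartheta)>\xi$. The function $\xi^{-a}I(\xi)$ is nondecreasing, and its right limit is $\xi^{-a}I^+(\xi)$. Hence $I^+=I$ outside a countable set.

Traps can be computed from gains. Let $L$ stabilize $\theta$, let $F_L=A+BL$ be invertible, and let $P_L=Q+L^TRL+F_L^TP_LF_L$. The optimality condition $RL+B_\vartheta^TP_LF_L=0$ shows that exactly one model has optimal gain $L$ and closed loop $F_L$:
$$B_\vartheta^T=-RLF_L^{-1}P_L^{-1},\qquad A_\vartheta=F_L-B_\vartheta L.\tag{5}$$
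This model is a trap whenever it lies in $\Theta$.

**Example 1.** Let $n=m=1$, $Q=R=W=1$ and $K_0=0$. The plant $\theta=(3/5,1/5)$ has $J\approx1.514$, and the fallback costs $25/16$ on it. The model $\vartheta=(4/5,3/5)$ has $K_\vartheta=-1/2$ and $J_\vartheta=5/3$. This gain gives the closed-loop coefficient $1/2$ on both plants. A controller that believes $\vartheta$ and applies $K_\vartheta$ therefore sees exactly the statistics it expects, while paying more than the fallback would.

**The controller.** Let
$$\ell_k=\lceil\log(k+2)\rceil,\qquad V_k=I+\sum_{j<k}z_jz_j^T,\qquad\hat\theta_k=\Big(\sum_{j<k}x_{j+1}z_j^T\Big)V_k^{-1}.$$
Let $g_k\sim\mathcal N(0,I_m)$ be i.i.d. and independent of the process noise.

> **Algorithm 1.** At each time $k$:
>
> 1. *Model and alarm.* Start a new epoch if $k=0$, or $\det V_k>2\det V_i$, or $k>(1+1/\ell_k)i$, where $i$ is the latest epoch start. At a new epoch, choose
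> $$\theta_k\in\arg\min_{\vartheta\in\Theta}\|\vartheta-\hat\theta_k\|_{V_k}.$$
> The alarm is on for this epoch if $\|\theta_k-\hat\theta_j\|_{V_j}>\ell_k$ for some epoch start $j\le k$, and off otherwise. Within an epoch, $\theta_k=\theta_{k-1}$.
> 2. *Switch of [1].* If no dwell period is running and $\|x_k\|\ge\ell_k$, start one that covers times $k,\dots,k+\ell_k-1$. Set $v_k=K_0x_k$ during a dwell period and $v_k=K_{\theta_k}x_k$ otherwise.
> 3. *Probing.* Let $\Psi_k=(s(k+1)-s(k))N_{\theta_k}$, multiplied by $\ell_k$ if the alarm is on. Apply $u_k=v_k+\eta_k$, where $\eta_k=\Psi_k^{1/2}g_k$.

Ties are broken measurably. The algorithm does not use $W$, $T$ or $\xi$. We make no claim about the computational cost of the minimization.

The alarm tests whether the current model fits the whole history of estimates. It is rarely on, so it costs little on average. When the noise stops imitating a trap, the alarm turns on and the extra probing corrects the model quickly.

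We write $B_k=B_{\theta_k}$ and $G_k=G(\theta_k)$, and $\underline k$ for the start of the epoch containing $k$. The epoch rule gives
$$V_k\preceq2V_{\underline k},\qquad\underline k\ge k/2,\qquad k-\underline k\le k/\ell_k.\tag{6}$$

## III. MAIN THEORETICAL RESULTS

### A. Lower bound for every controller

First, no controller does much better than the optimal cost, except with small probability.

**Lemma 2.** For every controller, every $\vartheta\in\Theta$, all $T\ge C$ and all $0\le k_1\le k_2\le T$,
$$\mathbb P_\vartheta\Big(\sum_{k_1\le k<k_2}c_k<(k_2-k_1)J_\vartheta-\sqrt{T\log T}\ \Big|\ \mathcal F_{k_1}\Big)\le\frac C{\log T}.$$

The proof is in Appendix A. The next lemma bounds the probability of spending $T'$ steps in a trap.

**Lemma 3.** Let a controller have profile $N$. Let $T'\le T$ and $\vartheta\in\mathcal T$ depend on $T$, with $h:=s(T')D(\vartheta)\to\infty$. Then
$$\mathbb P_\theta\big(\mathcal R(T)\ge T'\Delta(\vartheta)-2\sqrt{T\log T}\big)\ge e^{-(1+o(1))h}.$$

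*Proof.* Since $\vartheta$ is a trap,
$$d_k:=(\vartheta-\theta)z_k=(B_\vartheta-B)(u_k-K_\vartheta x_k).$$
On $\mathcal F_{T'}$ we have $\log(d\mathbb P_\vartheta/d\mathbb P_\theta)=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\tfrac12\sum_{k<T'}\|d_k\|_{W^{-1}}^2,\qquad\Lambda_2=\sum_{k<T'}d_k^TW^{-1}(x_{k+1}-\vartheta z_k).$$
By (3), $\mathbb E_\vartheta\Lambda_1\le(1+o(1))h$. Under $\mathbb P_\vartheta$, the sum $\Lambda_2$ is a martingale with variance $2\mathbb E_\vartheta\Lambda_1$.

Fix $\epsilon\in(0,1)$, and let $E\in\mathcal F_{T'}$ be the event
$$\Lambda_1\le(1+\epsilon)h,\qquad\Lambda_2\le\epsilon h,\qquad\sum_{k<T'}c_k\ge T'J_\vartheta-\sqrt{T\log T}.$$
By Markov's inequality, the first condition has $\mathbb P_\vartheta$-probability at least $\epsilon/(1+\epsilon)-o(1)$. The other two have probability $1-o(1)$, by Chebyshev's inequality and Lemma 2. Thus $\mathbb P_\theta(E)\ge(\epsilon/3)e^{-(1+2\epsilon)h}$ for large $T$.

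Now apply Lemma 2 under $\mathbb P_\theta$. Given $\mathcal F_{T'}$, the remaining cost is at least $(T-T')J-\sqrt{T\log T}$ with probability at least $1/2$. Since $\epsilon$ is arbitrary, the claim follows. ∎

**Theorem 4.** For every controller with profile $N$, every $\theta\in\Theta$ and every $\xi>0$,
$$\liminf_{T\to\infty}\frac{\log\mathbb P_\theta(\mathcal R(T)\ge\xi T)}{s(T)}\ge-I^+(\xi).$$
Moreover, every controller satisfies $\mathbb P_\theta(\mathcal R(T)\ge\xi T)\ge e^{-C_\xi T}$ for $T\ge2$.

*Proof.* Take a trap with $\Delta(\vartheta)>\xi$ and a number $\tau\in(\xi/\Delta(\vartheta),1]$. Lemma 3 with $T'=\lfloor\tau T\rfloor$ bounds the liminf below by $-\tau^aD(\vartheta)$. Let $\tau\downarrow\xi/\Delta(\vartheta)$ and optimize over $\vartheta$.

For the last claim, $\|x_1\|_Q^2\ge(J+\xi)T$ implies failure. Since $x_1=Bu_0+w_0$, this event has probability at least $e^{-C_\xi T}$. ∎

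### B. The proposed controller has the prescribed profile

From here on we abbreviate
$$\ell=\log T,\qquad s=s(T),\qquad T_1=\lceil T^{1/4}\rceil,\qquad\epsilon_T=T^{-(1-a)/10},\qquad\Xi_k=\sum_{T_1\le j<k}\Psi_j.$$
Let $\mathcal D$ be the set of dwell steps in $[T_1,T)$. The following lemma contains the tail estimates for Algorithm 1.

**Lemma 5.** Let $T\ge C$ and $\ell\le y\le T$. Put $Y=y+\ell^4$ and $U=Y\log(3+T/Y)$. Under Algorithm 1, for every $\theta\in\Theta$, there is an event $\Omega(T,y)$ of probability at least $1-Ce^{-y}$ on which the following hold.

1. For every set of times $\mathcal S\subset[0,T)$, we have $\sum_{k\in\mathcal S}\|z_k\|^2\le C(|\mathcal S|\ell^2+y)$. Also $\sum_{k\in\mathcal D}\|x_k\|^2\le CU$.
2. For $k<T$,
$$\|W^{-1/2}(\hat\theta_k-\theta)\|_{V_k}\le\sqrt{2y}+C\sqrt\ell,\qquad\|\theta_k-\theta\|_{V_k}^2\le Cy.$$
3. $\sum_{T_1\le k<T}\|G_k\|^2\le CU$.
4. $\mathcal R(T)\le\sum_{T_1\le k<T}\Delta(\theta_k)+C(s\ell+\sqrt{TU})$.
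5. For $T_1\le k\le T$, we have $V_k\succeq\operatorname{diag}\big(0_{n\times n},\,(1-\epsilon_T)\Xi_k-C\epsilon_TyI\big)$.
6. If $2T_1\le k\le T$ and $y\le\ell s(k)$, then $V_k\succeq c\,s(k)\ell^{-2}I$.

The proof is in Appendix B. One consequence is
$$\|B_k-B\|^2\le Cy/s(k)\qquad(4T_1\le k<T).\tag{7}$$
Indeed, $\Xi_{\underline k}\succeq cs(k)I$ by (6). If $\epsilon_Ty$ is below a small multiple of $s(k)$, apply items 2 and 5 at time $\underline k$. Otherwise $y/s(k)\ge c$, and (7) holds because $\Theta$ is bounded.

We also need a deterministic expansion, proved in Appendix C.

**Lemma 6.** Let $q(X)=\operatorname{tr}(H^{-1}X^TPF\Sigma F^TPX)$. For all $\theta,\vartheta\in\Theta$,
$$|\Delta(\vartheta)-q(B_\vartheta-B)|\le C\big(\|G(\vartheta)\|+\|B_\vartheta-B\|^3\big).$$
In particular, $\Delta(\vartheta)\le C(\|G(\vartheta)\|+\|B_\vartheta-B\|^2)$.

**Theorem 7.** Assume (S). Then Algorithm 1 has profile $N$. Moreover, for all $\theta\in\Theta$, $T\ge C$ and $\log T\le y\le T$,
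$$\mathbb P_\theta\Big(\mathcal R(T)>C\big(s(T)\log T+Ty/s(T)\big)\Big)\le Ce^{-y}.$$

*Proof.* We use $\sum_{1\le k\le T}1/s(k)\le CT/s$. We also use $s^2\ge T\ell^6$ for large $T$, which follows from (S).

*a) The profile.* Work on $\Omega(T,10\ell)$, where $U\le C\ell^5$. For epoch starts $j\le k<T$, item 2 gives
$$\|\theta_k-\hat\theta_j\|_{V_j}\le\|\theta_k-\theta\|_{V_k}+\|\theta-\hat\theta_j\|_{V_j}\le C\sqrt\ell.$$
So for large $T$ the alarm is off at all times in $[4T_1,T)$. At those times, items 2 and 6 give $\|\theta_k-\theta\|^2\le C\ell^3/s(k)=o(1)$. Earlier times contribute $O(\ell s(4T_1))=o(s)$ to $\sum_k\Psi_k$. Hence
$$\sum_{k<T}\Psi_k\preceq(1+o(1))sN_\theta.$$

Let $e_k=v_k-Kx_k$. Outside dwell periods, $\|x_k\|<\ell_k$. Together with item 1, this gives
$$\sum_{k<T}\|e_k\|^2\le C\big(T_1\ell^2+\ell^5+T\ell^5/s\big)=o(s).$$

The complement of $\Omega(T,10\ell)$ has probability $O(T^{-10})$. We always have $\|\Psi_k\|\le C$, and $\mathbb E\|x_k\|^4\le C\ell^4$ by (11) in Appendix B. So the complement adds $o(1)$ to the expectations of both sums.

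Finally, $u_k-Kx_k=\eta_k+e_k$ and $\mathbb E\eta_k\eta_k^T=\mathbb E\Psi_k$. For every $\epsilon>0$,
$$(\eta_k+e_k)(\eta_k+e_k)^T\preceq(1+\epsilon)\eta_k\eta_k^T+(1+1/\epsilon)e_ke_k^T.$$
This proves (3), with all estimates uniform on $\Theta$.

*b) The tail.* On $\Omega(T,y)$, items 3 and 4, Lemma 6 and (7) give
$$\mathcal R(T)\le C\big(Ty/s+s\ell+\sqrt{TU}\big).$$
Here $\sqrt{TU}\le C\sqrt{TY\ell}\le C(s\ell+TY/s)$ and $T\ell^4/s\le s$. ∎

### C. The proposed controller attains the exponent

The lower bound came from runs that stay in one trap until a time $\tau T$. The next lemma shows that, on $\Omega(T,y)$, the alarm leaves only runs of this kind.

**Lemma 8.** Let $y=y_T$ satisfy $\ell^5\le y=O(s)$. Take any sequence of horizons $T\to\infty$, and one outcome in $\Omega(T,y)$ for each. Along a subsequence there are $\tau\in[0,1]$ and models $\theta^\circ=[A^\circ\ B^\circ]\to\vartheta\in\Theta$ such that, for every $\epsilon>0$:

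1. $\|B_k-B\|^2=o(y/s)$ uniformly for $(\tau+\epsilon)T\le k<T$.
2. $\|\theta_k-\theta^\circ\|^2=o(y/s)$ uniformly for $\epsilon T\le k\le(\tau-\epsilon)T$.
3. If $\tau>0$, then $\vartheta\in\mathcal T$ and $\tau^aD_\vartheta(B^\circ-B)\le(1+o(1))y/s$.

*Proof.* Let $k^\circ<T$ be the last epoch start at which the alarm is off, or $0$ if there is none. Put $\theta^\circ=\theta_{k^\circ}$. Pass to a subsequence along which $k^\circ/T\to\tau$ and $\theta^\circ\to\vartheta$. By (6), $k-\underline k=o(T)$ uniformly in $k<T$.

For claim 1, consider the steps between $(\tau+\epsilon/3)T$ and $(\tau+2\epsilon/3)T$. For large $T$ they all have the alarm on, and they precede $\underline k$. Thus $\Xi_{\underline k}\succeq c_\epsilon\ell sI$. Items 2 and 5 of Lemma 5 give $\|B_k-B\|^2\le C_\epsilon y/(\ell s)$.

For claim 2, the alarm is off at $k^\circ>\underline k$, so $\|\theta^\circ-\hat\theta_{\underline k}\|_{V_{\underline k}}\le\ell_T$. In this norm, $\theta_k$ is at least as close to $\hat\theta_{\underline k}$ as $\theta^\circ$ is. Hence $\|\theta_k-\theta^\circ\|_{V_{\underline k}}\le2\ell_T$. Item 6 gives $\|\theta_k-\theta^\circ\|^2\le C_\epsilon\ell^4/s=o(y/s)$.

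For claim 3, note that $U=o(T)$. By claim 2, $\theta_k\to\vartheta$ on a positive fraction of the steps. Item 3 of Lemma 5 then forces $G(\vartheta)=0$.

Claim 2 and the continuity of $N$ also give
$$\Xi_{k^\circ}\succeq\big((\tau-\epsilon)^a-\epsilon^a-o(1)\big)sN_\vartheta$$
for every small $\epsilon$. Hence $\Xi_{k^\circ}\succeq(\tau^a-o(1))sN_\vartheta$. Since the alarm is off at $k^\circ$, item 2 of Lemma 5 gives
$$\|W^{-1/2}(\theta^\circ-\theta)\|_{V_{k^\circ}}^2\le(\sqrt{2y}+C\ell)^2=(2+o(1))y.$$
By item 5, the left side is at least $(2\tau^a-o(1))\,sD_\vartheta(B^\circ-B)$. ∎

We can now prove the main theorem.

**Theorem 9.** Assume (S). Under Algorithm 1, the following hold for every $\theta\in\Theta$.

1. For $0<\xi\le\bar\xi$,
$$\limsup_{T\to\infty}\frac{\log\mathbb P_\theta(\mathcal R(T)\ge\xi T)}{s(T)}\le-I(\xi).$$
Consequently, for all but countably many $\xi\in(0,\bar\xi)$,
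$$\mathbb P_\theta(\mathcal R(T)\ge\xi T)=\exp\big(-(I(\xi)+o(1))\,s(T)\big),$$
and no controller with profile $N$ has a larger exponent.
2. For $\xi>\bar\xi$, we have $\mathbb P_\theta(\mathcal R(T)\ge\xi T)=\exp(-\Theta(T))$.

*Proof.* *a) Up to the critical level.* Fix $0<\iota<I(\xi)$ and put $y=\iota s$. It suffices to show that $\mathcal R(T)<\xi T$ on $\Omega(T,y)$ for all large $T$.

Suppose not, and apply Lemma 8 to a sequence of failing outcomes. Since $s\ell+\sqrt{TU}=o(T)$, Lemma 5 gives
$$\sum_{T_1\le k<T}\Delta(\theta_k)\ge(\xi-o(1))T,\qquad\sum_{T_1\le k<T}\|G_k\|=o(T).$$
Split the first sum into three parts.

- The steps $k\ge(\tau+\epsilon)T$ contribute at most $o(T)$, by claim 1 and Lemma 6.
- Each step in $[\epsilon T,(\tau-\epsilon)T]$ contributes $\Delta(\vartheta)+o(1)$, by claim 2.
- The remaining steps contribute at most $C\epsilon T$.

Letting $\epsilon\to0$ shows that $\tau>0$ and $\tau\Delta(\vartheta)\ge\xi$. By claim 3, $\vartheta$ is a trap with $\tau^aD(\vartheta)\le\iota$. Therefore
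$$I(\xi)\le\big(\xi/\Delta(\vartheta)\big)^aD(\vartheta)\le\tau^aD(\vartheta)\le\iota,$$
a contradiction. The stated consequence follows from Theorems 4 and 7, since $I^+=I$ outside a countable set.

*b) Above the critical level.* Put $\xi'=(\xi+\bar\xi)/2$. The function $G$ does not vanish on the compact set $\{\vartheta\in\Theta:\Delta(\vartheta)\ge\xi'\}$. Hence
$$\Delta(\vartheta)\le\xi'+C_{\theta,\xi}\|G(\vartheta)\|^2\qquad(\vartheta\in\Theta).$$
Take $y=\gamma T$ with $0<\gamma<1$. For large $T$ we have $U\le2\gamma T\log(3+1/\gamma)$. On $\Omega(T,y)$, items 3 and 4 of Lemma 5 give
$$\mathcal R(T)\le\xi'T+C_{\theta,\xi}U+C\sqrt{TU}+o(T).$$
This is less than $\xi T$ when $\gamma$ is small and $T$ is large. So the failure probability is at most $Ce^{-\gamma T}$. Theorem 4 gives the lower bound. ∎

### D. Closed form for small excess costs

For $A\ne0$, define
$$\lambda=\lambda_{\max}(WPF\Sigma F^TP),\qquad\kappa=\frac{\lambda_{\min}(HN_\theta)}{2\lambda}.$$
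Here $\lambda>0$, because $F=(I+BR^{-1}B^TP)^{-1}A\neq0$. Substituting $X=W^{1/2}ZH^{1/2}$ gives
$$q(X)=\operatorname{tr}(Z^TW^{1/2}PF\Sigma F^TPW^{1/2}Z),\qquad D_\theta(X)=\tfrac12\operatorname{tr}(ZH^{1/2}N_\theta H^{1/2}Z^T).$$
It follows that
$$D_\theta(X)\ge\kappa\,q(X),\tag{8}$$
with equality for a nonzero rank-one $Z$ built from the two extreme eigenvectors.

**Theorem 10.** Let $\theta$ be an interior point of $\Theta\subset\mathbb R^{n\times(n+m)}$ with $A\ne0$. Let $\xi_T\to0$ and $\xi_TT/(s(T)\log T)\to\infty$. Then every controller with profile $N$ satisfies
$$\mathbb P_\theta(\mathcal R(T)\ge\xi_TT)\ge\exp\big(-(\kappa+o(1))\,\xi_Ts(T)\big).\tag{9}$$
Under (S), Algorithm 1 satisfies (9) with equality.

*Proof.* *a) Lower bound.* The trap equation is $A_\vartheta-A+(B_\vartheta-B)K_\vartheta=0$. Its derivative in $A_\vartheta$ at $\theta$ is the identity. By the implicit function theorem, every $B_\vartheta$ near $B$ belongs to a trap near $\theta$.

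Take $X_*$ with $q(X_*)=1$ and equality in (8). For $\epsilon>0$, choose the trap with
$$B_\vartheta-B=\sqrt{(1+\epsilon)\xi_T}\,X_*.$$
Lemma 6 gives $\Delta(\vartheta)\sim(1+\epsilon)\xi_T$, and continuity of $N$ gives $D(\vartheta)\sim(1+\epsilon)\kappa\xi_T$. Also $\xi_Ts\to\infty$ and $\sqrt{T\log T}=o(\xi_TT)$. Apply Lemma 3 with $T'=T$, and let $\epsilon\to0$.

*b) Upper bound.* Fix $0<\iota<\kappa$ and put $y=\iota\xi_Ts$. For large $T$ we have $\ell^5\le y=o(s)$, and $s\ell+\sqrt{TU}=o(\xi_TT)$.

Suppose that failure occurs on $\Omega(T,y)$ for arbitrarily large $T$, and apply Lemma 8. Lemmas 5 and 6 give
$$(1-o(1))\xi_TT\le\sum_{4T_1\le k<T}\big(q(B_k-B)+C\|B_k-B\|^3\big).\tag{10}$$
We split the sum as before.

- The steps $k\ge(\tau+\epsilon)T$ contribute $o(\xi_TT)$, by claim 1.
- If $\tau>0$, claim 3 gives $B_\vartheta=B$, and so $\vartheta=\theta$. By claims 2 and 3 and (8), each step in $[\epsilon T,(\tau-\epsilon)T]$ contributes at most $(1+o(1))\iota\xi_T/(\kappa\tau^a)$.
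- There are at most $4\epsilon T$ other steps. By (7) and the monotonicity of $s$, they contribute at most $Cy\sum_{1\le k\le4\epsilon T}1/s(k)\le C\iota\epsilon^{1-a}\xi_TT$ for large $T$.

Letting $\epsilon\to0$ in (10) gives $1\le\tau^{1-a}\iota/\kappa<1$, a contradiction. So the failure probability is at most $Ce^{-y}$ for large $T$. Let $\iota\uparrow\kappa$. ∎

Part a) also shows that $\bar\xi>0$ at every interior plant with $A\ne0$.

### E. Trade-off between mean regret and failure probability

**Corollary 11.** Fix $r>0$, and consider the controllers with
$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\mathcal R(T)\le(r+o(1))s(T).$$
Each of them has profile $rH_\vartheta^{-1}$, so the lower bounds of Theorems 4 and 10 apply with this profile. Under (S), Algorithm 1 with $N_\vartheta=rH_\vartheta^{-1}/m$ is one of these controllers. Its exponents $I$ and $\kappa$ are $1/m$ times those of the profile $rH_\vartheta^{-1}$. In particular, they coincide when $m=1$.

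*Proof.* Let $\theta\in\Theta$ be the true plant. The hypothesis gives $\sum_{k<2T}\mathbb E\|x_k\|^2\le CT$ for large $T$. So some integer $T'\in[T,T+T^{3/4}]$ has $\mathbb E\|x_{T'}\|^2\le CT^{1/4}$. By (2) with $\vartheta=\theta$,
$$\mathbb E\sum_{k<T}\|u_k-Kx_k\|_H^2\le\mathbb E\mathcal R(T')+\mathbb E\|x_{T'}\|_P^2\le(r+o(1))s(T),$$
uniformly in $\theta$. Every $\Gamma\succeq0$ satisfies $\Gamma\preceq\operatorname{tr}(H\Gamma)H^{-1}$, which proves the first claim. The rest follows from Theorem 7, since $I$ and $\kappa$ scale linearly with $N$. ∎

For $m=1$ and under the hypotheses of Theorem 10, including (S), the result has a simple reading. If $x$ is the regret level exceeded with probability $\delta$, the best possible relation is
$$x\cdot r\,s(T)\sim2\lambda T\log(1/\delta).$$
In this range, a controller that is not told $\delta$ pays linearly in $\log(1/\delta)$. The square-root dependence of [5] cannot hold at all of these levels at once.

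## IV. EXAMPLES

**Example 12.** Return to Example 1, and let $\Theta$ contain both plants. Consider any controller whose mean regret on $\Theta$ is at most $(r+o(1))\sqrt T$. Here $H_\vartheta=8/5$, so
$$D(\vartheta)=\tfrac12\cdot(2/5)^2\cdot\tfrac{5r}{8}=\frac r{20}.$$
Since $J<1.6<5/3$, Corollary 11 shows that the average cost on $\theta$ reaches $1.6$ with probability at least $\exp(-(r/20+o(1))\sqrt T)$.

Under the fallback alone, the total cost is a Gaussian quadratic form with bounded operator norm and mean at most $25T/16<1.6T$. A Chernoff bound gives the same event probability at most $e^{-cT}$ for large $T$. No safeguard closes this gap while keeping the regret bound.

**Example 13.** Compactness cannot simply be dropped. Keep $Q=R=W=1$ and $K_0=0$, and let $\theta=(1/2,1)$. For $0<L<1/2$, formula (5) gives a model with
$$F_L=\tfrac12+L,\qquad J_\vartheta=\frac{1+L^2}{1-F_L^2},\qquad B_\vartheta=-\frac L{F_LJ_\vartheta}\in(-1,0).$$
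It is open-loop stable, because $0<A_\vartheta<1$ reduces to $L^2<F_L$. As $L\uparrow1/2$, we have $\Delta(\vartheta)\to\infty$, while $D(\vartheta)\le2r$ for the profile $rH_\vartheta^{-1}$.

Suppose a controller has mean regret at most $(r+o(1))s(T)$ on each open-loop stable plant. Apply Corollary 11 to the classes $\{\theta,\vartheta\}$. It shows that the controller fails on $\theta$ with probability $e^{-o(s(T))}$ at every level $\xi$.

## V. CONCLUSION

For Gaussian noise and a compact class with a common fallback gain, the failure probability of a well-safeguarded learner is governed by self-confirming wrong models. Below the critical excess cost, its logarithm scales with the regret budget $s(T)$. Under (S), the best constant for a given probing profile is (4) at all but countably many levels. The switch of Lu and Mo, combined with a consistency alarm, attains it.

Three questions remain open: the exact exponent above the critical level, the exact constant when the mean regret is of order exactly $\sqrt T$, and the effect of non-Gaussian noise.

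## APPENDIX A: PROOF OF LEMMA 2

Let $\vartheta$ be the true plant, and suppose the event occurs. Then $k_2-k_1>\lceil\sqrt T\rceil$, because costs are nonnegative and $T$ is large. Also $\sum_{k_1\le k<k_2}\|z_k\|^2\le C_1T$ for a constant $C_1$. So some $k'\in[k_2-\lceil\sqrt T\rceil,k_2)$ has $\|x_{k'}\|^2\le C\sqrt T$. Summing (2) over $[k_1,k')$ gives
$$\sum_{k_1\le k<k'}\mu_k(\vartheta)\le-\sqrt{T\log T}+C\sqrt T.$$

Multiply each $\mu_k(\vartheta)$ by the $\mathcal F_k$-measurable indicator of $\{\sum_{j=k_1}^k\|z_j\|^2\le C_1T\}$. This changes nothing on the event. The result is a martingale whose variance, given $\mathcal F_{k_1}$, is at most $CT$. Doob's maximal inequality finishes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 5

We use two standard facts. First, a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$ (Ville's inequality). Second, a Gaussian vector $X$ with covariance $S$ and any mean satisfies
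$$\mathbb Ee^{-t\|X\|^2}\le\det(I+2tS)^{-1/2}\le(1+2t\operatorname{tr}S)^{-1/2}\qquad(t>0).\tag{$*$}$$
Below we discard finitely many events, each of probability at most $Ce^{-y}$. What remains is $\Omega(T,y)$.

*a) Size of the state.* Let $\nu_k=(W^{-1/2}w_k,g_k)$, and call step $k$ *large* if $\|\nu_k\|^2>16\ell$. We have
$$\mathbb E\big[e^{\|\nu_k\|^2/4};\ k\text{ large}\big]\le T^{-2}\,\mathbb Ee^{3\|\nu_k\|^2/8}\le CT^{-2}.$$
By independence and Chernoff bounds, we may therefore assume
$$\sum_{k<T,\ k\text{ large}}\|\nu_k\|^2\le4y,\qquad\sum_{k<T}\|\nu_k\|^2\le CT.$$

The switch ensures that
$$x_{k+1}=(A+BK_0)x_k+f_k,\qquad\|f_k\|\le C(\ell+\|\nu_k\|).\tag{11}$$
By (1), the state is a sum of two sequences. One is bounded by $C\ell$, and the other has total squared norm at most $Cy$. Since $\|z_k\|\le C(\|x_k\|+\|\nu_k\|)$, the first part of item 1 follows.

In particular, $\log\det V_T\le C\ell$, so at most $C\ell^2$ epochs start before $T$. Let $\mathcal S_0$ consist of $T_1$ and the epoch starts in $[T_1,T)$. Then
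$$\sum_{k\in\mathcal S_0}\|x_k\|^2\le CY.\tag{12}$$

*b) Estimation error.* Average the martingale
$$\exp\sum_{j<k}\big(w_j^TW^{-1/2}Xz_j-\tfrac12\|Xz_j\|^2\big)$$
over a matrix $X$ with i.i.d. standard Gaussian entries, as in [9]. The result is the martingale
$$(\det V_k)^{-n/2}\exp\Big(\tfrac12\Big\|W^{-1/2}\sum_{j<k}w_jz_j^T\Big\|_{V_k^{-1}}^2\Big).$$
Since $(\hat\theta_k-\theta)V_k=\sum_{j<k}w_jz_j^T-\theta$, Ville's inequality gives the first bound of item 2.

At an epoch start, $\|\theta_k-\theta\|_{V_k}\le2\|\hat\theta_k-\theta\|_{V_k}$, because $\theta\in\Theta$. Together with (6), this gives the second bound.

*c) Prediction errors and the cost of switching.* Put
$$p_k=(\theta-\theta_k)z_k,\qquad h_k=z_k^T(V_k+YI)^{-1}z_k,\qquad Z=\sum_{k<T}\|z_k\|^2.$$
Item 2 and the boundedness of $\Theta$ give $\|\theta-\theta_k\|_{V_k+YI}^2\le CY$, so $\|p_k\|^2\le CYh_k$. Part a) gives $h_k\le C$, and hence $h_k\le C\log(1+h_k)$. These logarithms are the increments of $\log\det(V_k+YI)$. Therefore
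$$\sum_{k<T}\|p_k\|^2\le CY\log(1+Z/Y).\tag{13}$$

Next, write the dynamics as
$$x_{k+1}=\begin{cases}(A+BK_0)x_k+B\eta_k+w_k&\text{on dwell steps,}\\F_{\theta_k}x_k+B_k\eta_k+w_k+p_k&\text{otherwise.}\end{cases}$$
Consider $j$ consecutive steps in $[T_1,T)$ that lie within one epoch. A dwell period that starts at or after $T_1$ lasts at least $\ell/4$ steps. So the $j$ steps form at most $8j/\ell+5$ maximal runs of one mode. By (1), the product of their state matrices has norm at most
$$C^{8j/\ell+5}\rho^j\le C'\rho^{j/2}$$
for large $T$. Thus the switched system is uniformly exponentially stable between consecutive points of $\mathcal S_0$.

Young's convolution inequality, (12), (13) and part a) now give
$$Z\le CT+CY\log(1+Z/Y)\le CT+C\sqrt{YZ}.$$
Since $Y\le2T$, we conclude that
$$Z\le CT,\qquad\sum_{k<T}\|p_k\|^2\le CU.\tag{14}$$

Between consecutive points of $\mathcal S_0$, split $x_k=x_k'+x_k''$. Here $x'$ is the response, from zero, to the terms in $\eta_k$ and $w_k$ at steps that are not large. Exponential stability gives $\|x_k'\|\le C\sqrt\ell$. The remainder $x''$ is driven by the initial states, the large steps and the $p_k$. Hence
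$$\sum_{T_1\le k<T}\|x_k''\|^2\le CU.$$

Starting a dwell period at a time $k\ge T_1$ requires $\|x_k\|\ge\ell/4$, and so $\|x_k''\|\ge\ell/8$. There are thus at most $CU/\ell^2$ such periods, plus possibly one that is already running at $T_1$. Each lasts at most $C\ell$ steps, so $|\mathcal D|\le CU/\ell$. It follows that
$$\sum_{k\in\mathcal D}\big(\|x_k\|^2+\|\nu_k\|^2\big)\le C\ell|\mathcal D|+CU\le CU.\tag{15}$$
This completes item 1.

*d) Closed-loop identification.* Condition on the whole sequence $(g_k)$. Whether $k$ starts an epoch is determined before $w_{k-1}$ is drawn. If it does not, then $\theta_k$ and $\eta_k$ are determined by then as well. For such $k$, the vector
$$p_k'=G_kx_k+(B-B_k)\eta_k$$
is conditionally Gaussian with covariance $G_kWG_k^T$.

Since $G_k$ is bounded, $(*)$ bounds the conditional mean of $e^{-\|p_k'\|^2}$ by $e^{-c\|G_k\|^2}$. By Ville's inequality, we may assume
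$$c\sum\|G_k\|^2\le\sum\|p_k'\|^2+y,$$
where both sums run over $[T_1,T)\setminus\mathcal S_0$. Outside $\mathcal D$ we have $p_k'=p_k$. On $\mathcal D$ we have $\|p_k'\|\le C(\|x_k\|+\|\nu_k\|)$. Item 3 follows from (14), (15) and $|\mathcal S_0|\le C\ell^2$.

*e) Regret.* The first $T_1$ steps cost at most $C(T_1\ell^2+y)$. For the other steps, sum (2) with $\vartheta=\theta_k$. We bound the terms other than $J_{\theta_k}$ in turn.

- The terms $\|x_k\|_{P_{\theta_k}}^2-\|x_{k+1}\|_{P_{\theta_k}}^2$ telescope within epochs. By (12), they total at most $CY$.
- The input terms total at most $C\sum_k\|\eta_k\|^2+CU$, by (15). We have $\|\eta_k\|^2\le\psi_k\|g_k\|^2$, where the numbers $\psi_k=C\ell_k(s(k+1)-s(k))$ are deterministic and bounded, with sum at most $Cs\ell$. By a Chernoff bound, we may assume $\sum_k\|\eta_k\|^2\le C(s\ell+y)$.
- The terms $\|\theta z_k\|_{P_{\theta_k}}^2-\|\theta_kz_k\|_{P_{\theta_k}}^2$ total at most $C\sum_k\|z_k\|\|p_k\|\le C\sqrt{TU}$, by (14).
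- For $0\le t\le c$, the conditional mean of $e^{t\mu_k(\theta_k)}$ is at most $e^{Ct^2(1+\|z_k\|^2)}$. Take $t=c\sqrt{y/T}$. By Ville's inequality and (14), we may assume $\sum_k\mu_k(\theta_k)\le C\sqrt{Ty}$.

Since $y\le Y\le U\le C\sqrt{TU}$, item 4 follows.

*f) Information.* For large $T$ and $j\ge T_1$, we have $\Psi_j\preceq\epsilon_T^2I$. Fix $\alpha\in\mathbb R^n$ and a unit vector $\beta\in\mathbb R^m$. Given everything drawn before $g_j$, the variable $\alpha^Tx_j+\beta^Tu_j$ is Gaussian with variance $\beta^T\Psi_j\beta$.

Apply $(*)$ with $t=1/\epsilon_T$, and use $\frac12\log(1+2v)\ge v-v^2$. This shows that
$$\exp\Big(\epsilon_T^{-1}\Big[(1-\epsilon_T)\beta^T\Xi_k\beta-\sum_{T_1\le j<k}(\alpha^Tx_j+\beta^Tu_j)^2\Big]\Big)$$
is a supermartingale.

Take a $T^{-3}$-net of $\{\|\alpha\|\le T,\ \|\beta\|=1\}$ with at most $T^C$ points. By Ville's inequality, a union bound and $y\ge\ell$, we may assume that
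$$\sum_{T_1\le j<k}(\alpha^Tx_j+\beta^Tu_j)^2\ge(1-\epsilon_T)\beta^T\Xi_k\beta-C\epsilon_Ty$$
on the net, for all $k$. The quadratic forms involved have norm at most $CT$. Leaving the net therefore costs $O(1/T)$, which the identity term in $V_k$ absorbs. For $\|\alpha\|>T$, that identity term alone exceeds $\beta^T\Xi_k\beta$. This proves item 5.

The same argument, with $t=1$ and the randomness of $w_{j-1}$, gives
$$\sum_{j<k}(\alpha^Tx_j)^2\ge(ck-Cy)\|\alpha\|^2\qquad(k\le T,\ \alpha\in\mathbb R^n).$$

Now let $2T_1\le k\le T$ and $y\le\ell s(k)$. Then $y=o(k)$ and $\epsilon_Ty=o(s(k))$, uniformly. Let $v=(\alpha,\beta)$ be a unit vector. Item 5 gives $v^TV_kv\ge cs(k)\|\beta\|^2$. The last display and item 1 give
$$v^TV_kv\ge\tfrac12\sum_{j<k}(\alpha^Tx_j)^2-\|\beta\|^2\sum_{j<k}\|u_j\|^2\ge ck\|\alpha\|^2-Ck\ell^2\|\beta\|^2.$$
Use the second bound when $\|\beta\|^2$ is below a small multiple of $\ell^{-2}$, and the first bound otherwise. This proves item 6. ∎
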